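# Learning Embedded Complexes up to Isotopy: the Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linearly embedded simplicial complexes of dimension at most $d$ whose edges have length at most $L$ and whose disjoint simplices are at least $\mu$ apart, with no further assumption on angles. We prove that a point cloud within Hausdorff distance $c_d\,\mu^{d+1}/L^d$ of such a complex determines it up to ambient isotopy. Beyond a constant multiple of this distance, it need not determine the homeomorphism type. The constants depend on $d$ alone. For 2-complexes, the threshold is $\mu^3/L^2$.

## 1 Introduction

Data often lie near spaces that branch and change dimension, and linearly embedded complexes are the simplest models of such spaces. Bokor, Turner and Williams [4] recover an embedded graph from a noisy sample, and Bokor Bleile [5] gives an algorithm for 2-complexes. The thirteen conditions in [5, Assumption 1] are of two kinds. Six of them keep disjoint cells apart. The other seven restrict angles, and in particular keep two adjacent triangles away from being coplanar. Some condition of the second kind is needed to recover the abstract complex, since a sample cannot show how a flat region is triangulated. The topology of the complex, however, does not depend on its triangulation. We ask what the separation conditions give by themselves: does the sample still determine the topology, and up to what level of noise?

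The homotopy type of a compact set can be recovered under weak conditions [6], but it does not record how the set branches. Local homology and strata are inferred in [2, 15], and persistent stratified homotopy types in [14]; these methods do not produce homeomorphisms. Homeomorphic reconstruction is well understood for smooth surfaces [1, 16] and Lipschitz surfaces [3], which do not branch. Denne and Sullivan [9] prove that nearby graphs are ambient isotopic, given a correspondence under which points and tangents are close. The Reifenberg theorems of David, De Pauw and Toro [8] and of Liang and Zhang [13] parametrise singular sets. They require approximation at every scale by a fixed finite list of cones satisfying a non-flatness condition, and their tolerance depends on that list. Perelman's stability theorem [12] concerns spaces with curvature bounded below, which excludes branching, and its tolerance depends on the space.

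### 1.1 Contribution

We answer the question in every dimension $d$. Consider complexes whose edges have length at most $L$ and whose disjoint simplices are at least $\mu$ apart. Up to factors depending only on $d$, the noise threshold is

$$\varepsilon\asymp \mu^{d+1}/L^{d}.$$

Two such complexes at Hausdorff distance $\varepsilon$ below the threshold are ambient isotopic, by an isotopy that moves points at most $C_d(L/\mu)^d\varepsilon$ (Theorem 5.4). Above the threshold they need not be homeomorphic, and the bound on the displacement is also optimal (Theorem 6.3). The constants do not depend on the ambient dimension, the number of simplices or the vertex degrees. By comparison, the homotopy type survives noise of order $\mu/d$, whatever $L$ is (Remark 1).

The two lengths force angles to be at least of order $\mu/L$. They allow adjacent cells to be coplanar or arbitrarily close to coplanar, so the two triangulations may be unrelated and there are no cells to match. Our conclusion is therefore different from that of [5]: we recover the isotopy type rather than the abstract complex. We do so by a finite search, with no claim of efficiency.

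The proof follows the plan of Perelman's fibration theorem, a downward induction on the number of regular coordinates [12], and like it uses a theorem of Siebenmann [17]. Gaining one approximate symmetry at a time is the cone-splitting idea of Cheeger and Naber [7]. Building a homeomorphism over a Voronoi-type decomposition goes back to Edelsbrunner and Shah [10]. The main new step is Proposition 4.1, which either finds an exact axis in the complex or gains a symmetry at the cost of a single factor $L/\mu$.

Section 2 contains the definitions. Section 3 collects geometric lemmas, which Section 4 uses to describe the local structure of one complex. Section 5 compares two complexes and proves the reconstruction theorem, and Section 6 shows that it is optimal.

## 2 Definitions and Notations

Fix $1\le d<n$. A *complex* is a finite non-empty geometric simplicial complex $K$ in $\mathbb R^n$ of dimension at most $d$. Simplices are closed, and $|K|$ is their union.

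**Definition 2.1 ($(\mu,L)$-complex).** Let $0<\mu\le L$. A *$(\mu,L)$-complex* is a complex in which every edge has length at most $L$ and any two disjoint simplices are at distance at least $\mu$.

The separation condition is a form of the combinatorial thickness of Gromov and Guth [11].

**Definition 2.2 ($\varepsilon$-sample [5]).** An *$\varepsilon$-sample* of $K$ is a finite set $P$ whose Hausdorff distance $d_H(P,|K|)$ is at most $\varepsilon$.

The *carrier* of $p\in|K|$ is the smallest simplex containing $p$. We write $a(p)=(a_v(p))_v$ for the barycentric coordinates of $p$, indexed by all the vertices of $K$. The *weight* of a set of vertices is the sum of their coordinates.

The closed ball of radius $r$ about $x$ is $B_r(x)$, and $\pi_V$ is the orthogonal projection to a linear subspace $V$. Subspaces $V,W$ of equal dimension are *within $\eta$* if $\|\pi_V-\pi_W\|\le\eta$. This norm is the largest distance from a unit vector of $V$ to $W$. The letter $C$ denotes constants depending only on $d$. The cone on the empty set is a point.

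Until the end of Section 4 we rescale so that $\mu=1$, fix a $(1,L)$-complex $K$, and write

$$X=|K|,\qquad D(p)=\operatorname{dist}(p,X).$$

Our main tool expresses that $X$ looks almost the same, up to rescaling, from all points of a disc.

**Definition 2.3 (Slide).** Let $0<r\le L$ and $e>0$. A *$j$-slide* at $x\in\mathbb R^n$, with *radius* $r$ and *error* $e$, consists of a $j$-dimensional subspace $V$, called its *direction*, and a linear form $\ell$ on $V$. We require $\|\ell\|\le 1/(2r)$, $D(x)\le e$, and

$$\big|D\big(x+u+(1+\ell(u))q\big)-(1+\ell(u))D(x+q)\big|\le e \tag{1}$$

for all $u\in V$ and $q\in\mathbb R^n$ with $\|u\|,\|q\|\le r$. The *defect* of the slide is $L^{d+1-j}e/r$.

A slide remains a slide if we decrease its radius or increase its error.

**Definition 2.4 (Product chart).** Let $E\subset\mathbb R^n$. A map $f:E\to Z$ has a *product chart* at $p$ if there are open neighbourhoods $U\subset E$ of $p$ and $Q\subset Z$ of $f(p)$, and a homeomorphism of pairs $(U,U\cap X)\cong Q\times(F,F_0)$ under which $f$ becomes the projection to $Q$.

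Product charts persist when we compose with a local homeomorphism of the target, or restrict to the preimage of a subset of the target. If $(f,h)$ has a product chart at $p$, with $h$ real-valued, then so does each of the following:

- the map $f$;
- the restriction of $f$ to $\{h\le h(p)\}$;
- the restriction of $h$ to $\{f=f(p)\}$.

We use the following result of Siebenmann.

**Theorem 2.5 ([17, §2 and Corollary 6.14]).** Let $f:Y\to Z$ be a proper map of metric spaces whose fibres are homeomorphic to compact polyhedra. Suppose that every point of $Y$ has an open neighbourhood on which $f$ is topologically a product projection onto an open subset of $Z$. Then $f$ is a locally trivial bundle.

## 3 Geometric Lemmas

The proofs for this section are in Appendix A. We first restate the separation condition in terms of coordinates.

**Lemma 3.1.** For $p,q\in X$ we have $\|a(p)-a(q)\|_1\le2\|p-q\|$. In particular, the weight of any set of vertices is a $1$-Lipschitz function on $X$.

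**Remark 1.** Suppose $\alpha<1/(2d+2)$ and several simplices come within $\alpha$ of one point. The nearby point of the first simplex has a coordinate at least $1/(d+1)$, and by Lemma 3.1 all the simplices contain that vertex. By the Nerve Lemma, the inclusion of $X$ in its $\alpha$-thickening is a homotopy equivalence. The usual interleaving of thickenings, as in [6], then shows that $(1,L)$-complexes at Hausdorff distance less than $1/(6d+6)$ are homotopy equivalent.

Large coordinates give exact symmetries.

**Lemma 3.2.** Let $y,y'\in X$ and $\lambda,\delta>0$. Suppose that every vertex $v$ satisfies either $a_v(y')=\lambda a_v(y)$, or both $a_v(y)\ge\delta$ and $a_v(y')\ge\lambda\delta$. Then $D(y'+\lambda q)=\lambda D(y+q)$ for $\|q\|\le\delta/2$.

Next, we move the base point of a slide.

**Lemma 3.3.** Consider a $j$-slide at $x$ with direction $V$, radius $r$ and error $e$, and let $p\in B_{r/4}(x)$.

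1. If $D(p)\le3e$, there is a $j$-slide at $p$ with radius $r/2$ and error $3e$, whose direction $V_p$ is within $\|p-x\|/r$ of $V$. If $p\in x+V$, then $D(p)\le 3e$ holds automatically and $V_p=V$.
2. If $p\in x+V$, a slide at $p$ with direction $W$, radius $r'\le r/4$ and error $e'\ge e$ gives a slide at $x$ with direction $W$, radius $r'/2$ and error $4e'$.

There are two ways to add a direction to a slide. The first keeps the base point.

**Lemma 3.4.** Consider a slide at $x$ with direction $V$, radius $r$ and error $e$. Let $\|b\|\le r/4$, $|\nu|\le1$ and $0<\beta\le\operatorname{dist}(b,V)$. Suppose that

$$\big|D\big(x+tb+(1+t\nu)q\big)-(1+t\nu)D(x+q)\big|\le e\qquad\text{for } |t|\le\tfrac12,\ \|q\|\le\beta.$$

Then there is a slide at $x$ with direction $V+\mathbb Rb$, radius $\beta/4$ and error $3e$.

The second moves the base point into a simplex.

**Lemma 3.5.** Consider a $j$-slide at a point of a simplex $\sigma\in K$, with direction $V$, radius $r$ and error $e$. Let $b$ be a difference of two points of $\sigma$ with $\operatorname{dist}(b,V)\ge\kappa$, where $0<\kappa\le1$. Then some point of $\sigma$ has a slide with direction $V+\mathbb Rb$, error $e$ and radius

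$$r'=\frac{\kappa r}{32(d+1)L}.$$

If $e<r'$, then $j<d$.

Finally, we need Theorem 2.5 for pairs.

**Lemma 3.6.** Let $E\subset\mathbb R^n$ be semialgebraic, and let $f:E\to Z$ be a proper continuous semialgebraic map to a convex set, with a product chart at every point. Then $(E,E\cap X)$ is a trivial bundle of pairs over $Z$.

## 4 Local Structures

In this section we show that a slide of small defect forces an exact topological product structure. We begin with a dichotomy: either the slide can be enlarged, or $X$ contains an axis along it and the slide can be enlarged off that axis.

**Proposition 4.1.** Let $c>0$ be small enough in terms of $d$. Consider a $j$-slide at $x$, $j\le d$, with direction $V$, radius $r$ and error $e$, and let $e/c^2\le\delta\le cr/L$. Then one of the following holds, with $C$ independent of $c$.

**(a)** We have $j<d$, and there is a $(j+1)$-slide at $x$ with radius $c\delta/16$, error $108e$ and direction containing $V$.

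**(b)** There is a semialgebraic $4c$-Lipschitz map $g:V\cap B_{2\delta}(0)\to V^\perp$ with $\|g(0)\|\le Cc\delta$, whose graph $\{x+u+g(u)\}$ lies in $X$. Moreover, suppose that $p=x+u+z\in X\cap B_{2\delta}(x)$, with $u\in V$ and $z\in V^\perp$, is not on the graph. Then $j<d$, and some point of the carrier of $p$ has a $(j+1)$-slide with radius $\delta$, error $3e$ and direction within $Cc$ of $V\oplus\mathbb R(z-g(u))$.

*Proof.* Note that $\delta\le c$ and $e\le eL/r\le c^3$. Put $F=x+V$, and write $b^\perp=b-\pi_Vb$. Call a vertex *near* if it is within $c$ of $F$, and let $A$ be the union of the simplices whose vertices are all near. For $p,q\in A$, Lemma 3.1 gives

$$\|(p-q)^\perp\|\le c\,\|a(p)-a(q)\|_1\le2c\,\|p-q\|. \tag{2}$$

So $A$ is the graph of a semialgebraic $4c$-Lipschitz map $g$, defined on a possibly empty subset of $V$.

Take $y\in F\cap B_{r/4}(x)$ and a nearest point $y^*\in X$. By Lemma 3.3, $\|y-y^*\|\le3e$, and there is a slide at $y$ with direction $V$, radius $r/2$ and error $3e$.

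Call a vertex *heavy* if $a_v(y^*)\ge\delta$. The other vertices have total weight $m\le d\delta$. Let $\bar y\in X$ be obtained from $y^*$ by deleting their coordinates and renormalising. Then $\|a(\bar y)-a(y^*)\|_1=2m$ and $\|\bar y-y^*\|\le mL$. Consider the conditions:

- **(H1)** every heavy vertex is near;
- **(H2)** $\operatorname{dist}(\bar y,F)\le(2d+1)c\delta$.

**Case 1: one of the conditions fails for some $y$ and $y^*$.** We prove (a).

The carrier of $y^*$ has a vertex $v'$ that is not near, since otherwise (H1) holds and (2) gives (H2). Move the slide from $y$ to $y^*$ by Lemma 3.3(1). The result has radius $r/4$, error $9e$ and a direction $V^*$ within $6e/r$ of $V$. Hence

$$\operatorname{dist}(v'-y^*,V^*)\ge c-3e-6eL/r\ge c/2 .$$

As $9e\le 9c^3r/L<cr/(256(d+1)L)$, Lemma 3.5 gives $j<d$.

If (H1) fails at a heavy vertex $v$, put $b=\delta(v-y^*)$ and $\nu=-\delta$. Otherwise put $b=\bar y-y^*$ and $\nu=-1$. In both cases $\|b\|\le d\delta L\le r/8$ and $\operatorname{dist}(b,V)\ge c\delta/2$.

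Let $|t|\le1/2$ and $\lambda=1+t\nu$. The point $y^*+tb$ is $\lambda y^*+(1-\lambda)v$ in the first case and $\lambda y^*+(1-\lambda)\bar y$ in the second. Its coordinates at heavy vertices are at least $\lambda\delta/2$, and its other coordinates are $\lambda$ times those of $y^*$. So it lies in $X$, and Lemma 3.2 gives

$$D(y^*+tb+\lambda q)=\lambda D(y^*+q)\qquad\text{for }\|q\|\le\delta/4.$$

Replacing $y^*$ by $y$ introduces an error of at most $9e$. Lemma 3.4, with $\beta=c\delta/2$, gives a slide at $y$ with direction $V+\mathbb Rb$, radius $c\delta/8$ and error $27e$. Lemma 3.3(2) moves it to $x$, and (a) follows.

**Case 2: both conditions always hold.** We prove (b) in three steps.

*The domain of $g$.* Extend each $a_v$ to the $1$-Lipschitz function $\tilde a_v(y)=\min_{p\in X}(a_v(p)+\|p-y\|)$. For $y\in F\cap B_{r/4}(x)$ we have $|\tilde a_v(y)-a_v(y^*)|\le3e\le\delta$. So $(\tilde a_v(y)-2\delta)_+$ lies between $a_v(y^*)-3\delta$ and $a_v(y^*)$, and vanishes unless $v$ is heavy.

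Let $\psi(y)$ be the point whose coordinates are proportional to these numbers. The map $\psi$ is continuous, takes values in $A$ by (H1), and satisfies

$$\|\psi(y)-y\|\le3(d+1)\delta L+3e\le r/8.$$

By Brouwer's fixed point theorem, the projection of its image to $F$ covers $F\cap B_{r/8}(x)$. Thus $g$ is defined on $V\cap B_{2\delta}(0)$.

*The size of $g(0)$.* Apply (2) to $x+g(0)$ and $\bar x$, and use (H2) at $y=x$. With Lemma 3.1 this gives

$$\|g(0)\|\le(2d+1)c\delta+c\,(2\|g(0)\|+6e+2d\delta),$$

so $\|g(0)\|\le Cc\delta$.

*Points off the graph.* Let $p$ be as in (b), put $q=x+u+g(u)$, and let $s$ be the weight at $p$ of the vertices that are not near. Then $0<s\le\|p-q\|<1$ by Lemma 3.1. Write $p=(1-s)p_0+sp_1$, where $p_0\in A$ involves only the near vertices of the carrier of $p$, and $p_1$ only the others. Put $b=p_1-p_0$. Since $p-q\in V^\perp$, inequality (2) gives

$$\|sb^\perp-(p-q)\|=\|(q-p_0)^\perp\|\le c\,(2\|p-q\|+2s)\le4c\,\|p-q\|.$$

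So $\|b^\perp\|\ge1-4c$, and the angle between $b^\perp$ and $p-q=z-g(u)$ is at most $Cc$.

Move the slide to $p$. Its direction $V_p$ is within $2c/L$ of $V$, so $b-\pi_{V_p}b$ differs from $b^\perp$ by at most $2c$. Hence $V_p+\mathbb Rb$ is within $Cc$ of $V\oplus\mathbb R(p-q)$. Lemma 3.5 with $\kappa=1/2$ finishes the proof, because $r/(128(d+1)L)\ge\delta>3e$. ∎

We now show that projection along a slide is locally trivial. For the induction to work, we must allow small perturbations of the projection.

**Definition 4.2 (Regular map).** Let $f$ be a semialgebraic map from a neighbourhood of $p\in\mathbb R^n$ to a $j$-dimensional Euclidean space. It is *$\theta$-close to $V$ at $p$* if $f-I\pi_V$ is $\theta$-Lipschitz near $p$, for some linear isometry $I$ of $V$ onto the target. It is *$\theta$-regular at $p$* if it is $\theta$-close to some $V$ at $p$, and one of the following holds:

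1. $p\notin X$;
2. $j\le d$, and some point of the carrier of $p$ has a slide with direction $V$ and defect at most $\theta$.

If $W$ is within $\eta$ of $V$, an orthogonal map within $2\eta$ of the identity takes $W$ to $V$. So a map that is $\theta$-close to $V$ is $(\theta+2\eta)$-close to $W$.

**Proposition 4.3.** There is $\theta=\theta(d)>0$ such that a map which is $\theta$-regular at $p$ has a product chart at $p$.

*Proof.* If $p\notin X$ and $\theta\le1/2$, then $(f,\pi_{V^\perp})$ is a $1/2$-Lipschitz perturbation of an isometry. It is therefore a local homeomorphism, and gives a chart.

For each target dimension $j$ we find a suitable $\theta_j\le 1/2$ by downward induction, starting from $\theta_{d+1}=1/2$. We then take $\theta=\min_j\theta_j$. Let $j\le d$, choose $c$ small in terms of $d$ and $\theta_{j+1}$, and put $\theta_j=c^3$.

Let $f$ be $\theta_j$-regular at $p\in X$, with a slide at a point $x$ of the carrier $\sigma$ of $p$. Proposition 4.1 applies with $\delta=cr/L$. By Lemma 3.2, the germs of $X$ at interior points of $\sigma$ are translates of each other. After translating $p$ and $f$, we may assume that $\|p-x\|<\delta$.

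In case (a), the new slide has defect at most $Cc$ and direction $V\oplus\mathbb Rw$, with $w\in V^\perp$ a unit vector. The map $(f,\langle w,\cdot\rangle)$ is $\theta_{j+1}$-regular at $p$. It has a product chart, and therefore so does $f$.

In case (b), put $h(x+u+z)=\|z-g(u)\|$. At each point near $p$ and off the graph, $(f,h)$ is $Cc$-close to $V\oplus\mathbb R(z-g(u))$. If this point is in $X$, the slide supplied by (b) has defect at most $3c^2$. So $(f,h)$ is $\theta_{j+1}$-regular at all such points, and has product charts there. This settles the case where $p$ is off the graph.

Suppose $p$ is on the graph. The map $(f,\,z-g(u))$ is a $Cc$-Lipschitz perturbation of an isometry near $p$. It identifies a neighbourhood $U$ of $p$ with $Q\times\{z\in V^\perp:\|z\|<t\}$, for an open ball $Q$ and some $t>0$. Off the graph, $(f,h)$ is thus a proper map to $Q\times(0,t)$. By Lemma 3.6 it is a trivial bundle of pairs, with some fibre $(S,S_0)$. The graph lies in $X$, so the trivialisation extends to a homeomorphism from $(U,U\cap X)$ to the product of $Q$ with the open cone on $(S,S_0)$. This is a product chart for $f$. ∎

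We now fix this $\theta$, and then fix $c$ small enough in terms of $d$ and $\theta$. Our next aim is to show that a slice of $X$ which is close to a cone is homeomorphic to one.

**Definition 4.4.**

1. A slide at $y$ with radius $r$ and error $e$ is *centred up to $R$*, where $R\le r$, if there is a positively homogeneous function $G$ with $|D(y+q)-G(q)|\le e$ for $\|q\|\le R$.
2. A *round body* of radius $\rho$ in a subspace is a set $\{h\le\rho\}$, where $h$ is convex, positively homogeneous and semialgebraic, and $\|z\|\le h(z)\le(1+c^2)\|z\|$.
3. A compact convex set $N$ with relative boundary $\partial N$ is *conical* if $(N,N\cap X)$ is homeomorphic, relative to $\partial N$, to the cone on $(\partial N,\partial N\cap X)$.

For a round body, a gradient $w$ of $h$ at $z$ satisfies $\|w\|\le1+c^2$ and $\langle w,z\rangle\ge\|z\|$. Hence $\big\|w-z/\|z\|\big\|\le2c$, and $h-\|\cdot\|$ is $2c$-Lipschitz.

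**Lemma 4.5.** There is $\Lambda=\Lambda(d)\ge10$ with the following property. Consider a $j$-slide at the origin, $j\le d$, with direction $V$, radius $r$, error $e$ and defect at most $1/\Lambda$, centred up to $R$.

1. The map $\pi_V$ has a product chart at every point of $B_{r/\Lambda}(0)$.
2. Let $p=u+z\in B_{R/5}(0)$, with $u\in V$, $z\in V^\perp$ and $\|z\|\ge\Lambda L^{d-j}e$. Let $H$ be a semialgebraic function on $V^\perp$ such that $H-\|\cdot\|$ is $\theta/2$-Lipschitz near $z$. Then $(\pi_V,H\circ\pi_{V^\perp})$ has a product chart at $p$.

*Proof.* For large $\Lambda$, part 1 follows from Lemma 3.3(1) and Proposition 4.3.

In part 2, the map is $\theta$-close to $V\oplus\mathbb Rz$ at $p$, so we may assume $p\in X$. By (1) and the homogeneity of $G$,

$$|D(u'+q)-G(q)|\le3e\qquad\text{for } u'\in V,\ q\in\mathbb R^n,\ \|u'\|,\|q\|\le R/2. \tag{3}$$

Suppose $j<d$. We have $p+(u'+sz)+(1+s)q=(u+u')+(1+s)(z+q)$. So by (3), the form $u'+sz\mapsto s$ defines a slide at $p$ with direction $V\oplus\mathbb Rz$, radius $\|z\|/2$ and error $8e$. Its defect is at most $16/\Lambda$, and Proposition 4.3 applies.

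Suppose $j=d$. Apply Proposition 4.1 with $\delta=e/c^2$, which is allowed if $\Lambda\ge c^{-3}$. It shows that $X\cap B_{2\delta}(0)$ lies on the graph of $g$, and hence within $Cc\delta$ of $V$. By (3), $G(z)\le3e$, so $D(\lambda z)\le4e$ for $0\le\lambda\le1$. Choosing $\|\lambda z\|=\delta$ gives a contradiction. Thus $p\in X$ does not occur when $j=d$. ∎

**Proposition 4.6.** For $0\le j\le d$ there is $\Lambda_j=\Lambda_j(d)\ge\Lambda$ with the following property. Consider a $j$-slide at the origin with direction $V$, error $e$ and defect at most $1/\Lambda_j$, centred up to $R$. If $\Lambda_jL^{d-j}e\le\rho\le R/10$, then every round body $N=\{h\le\rho\}$ in $V^\perp$ is conical.

*Proof.* We use downward induction on $j$. Choose $\Lambda'$ large in terms of $c$, $\Lambda$ and, if $j<d$, $\Lambda_{j+1}$. Then choose $\Lambda_j$ large in terms of $\Lambda'$. Proposition 4.1 applies with $\delta=\Lambda'L^{d-j}e$, and $8\delta\le\rho$. In each of its cases we find a small conical body $N_1=\{h_1\le\rho_1\}$ in $V^\perp$.

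**Case (b).** Put $h_1(z)=\|z-g(0)\|$ and $\rho_1=\delta$. The slides supplied by (b) have defect $3/\Lambda'$. As in the proof of Proposition 4.3, the map $u+z\mapsto(u,\|z-g(u)\|)$ is $\theta$-regular at each point of $N_1\setminus\{g(0)\}$. By Lemma 3.6, $h_1$ makes this set a trivial bundle of pairs over $(0,\delta]$. Since $g(0)\in X$, the body $N_1$ is conical.

**Case (a).** The new slide has direction $V^+=V\oplus\mathbb Rw$, with $w\in V^\perp$ a unit vector. It has radius $r^+=c\delta/16$ and is centred up to $r^+$. Write points of $V^\perp$ as $z=sw+z'$ with $z'\perp V^+$, and put

$$\rho_1=r^+/\Lambda,\qquad h_1(z)=\max\{\|z\|,(1+c^2)|s|\}.$$

Points of $N_1$ with $\|z\|=\rho_1$ satisfy $\|z'\|\ge c\rho_1$. Both $r^+$ and $c\rho_1$ are fixed multiples of $\Lambda'L^{d-j}e$. So for large $\Lambda'$, Lemma 4.5 and the induction hypothesis apply to the new slide.

By Lemma 4.5(1), the function $s$ on $V^\perp$ has a product chart at every point of $N_1$. At those points with $\|z\|=\rho_1$, Lemma 4.5(2) gives a product chart for $(s,\|z'\|)$, and hence for $(s,\|z\|)$. By Lemma 3.6, $s$ makes $N_1$ a trivial bundle of pairs over a closed interval. The central fibre is the ball of radius $\rho_1$ in $(V^+)^\perp$, which is conical by induction. The product of an interval and a cone is a cone on its boundary, so $N_1$ is conical.

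**Passing from $N_1$ to $N$.** In both cases $2\Lambda L^{d-j}e\le\rho_1\le\rho/8$. The function $h_1-\|\cdot\|$ is bounded by $Cc\rho_1$ on $B_{4\rho_1}(0)$, and is locally $Cc$-Lipschitz outside $B_{\rho_1/2}(0)$.

Let $\chi(z)$ be $0$ for $\|z\|\le2\rho_1$, $1$ for $\|z\|\ge4\rho_1$, and affine in $\|z\|$ in between. Put $H=(1-\chi)h_1+\chi h$. Then $\{H\le\rho_1\}=N_1$ and $\{H\le\rho\}=N$, and $H-\|\cdot\|$ is locally $Cc$-Lipschitz outside $B_{\rho_1/2}(0)$. By Lemmas 4.5(2) and 3.6, $H^{-1}[\rho_1,\rho]$ is a trivial bundle of pairs over $[\rho_1,\rho]$. So $N$ is obtained from $N_1$ by attaching a collar, and is conical. ∎

## 5 Reconstruction and Correctness

Let $K'$ be a second $(1,L)$-complex, with $X'=|K'|$ and $\varepsilon=d_H(X,X')>0$. We divide a neighbourhood of $X'$ into handles, one for each simplex of $K'$, and show that $X$ meets each handle in a bundle of cones. The proofs of Lemmas 5.1–5.3 are in Appendix B.

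Fix $\gamma>0$ small in terms of $d$, $c$ and the $\Lambda_j$. Put

$$\rho_j=\frac{\varepsilon}{\gamma}\Big(\frac L\gamma\Big)^{d-j}\quad(-1\le j\le d),\qquad M=\frac1{2(d+1)\gamma}\ge20,$$

and assume that $\rho_0\le\gamma$. For $\sigma\in K'$, write $\rho_\sigma=\rho_{\dim\sigma}$. Let $V_\sigma$ be the linear subspace parallel to $\sigma$, and $\pi_\sigma$ the orthogonal projection to its affine hull.

A *cell* is either a simplex of $K'$ or the whole of $\mathbb R^n$, for which we set $\rho_{\mathbb R^n}=0$ and $\pi_{\mathbb R^n}=\mathrm{id}$. The *handle* of a cell $\sigma$ is

$$U_\sigma=\{p:\phi_\sigma(p)\le\phi_\omega(p)\text{ for all cells }\omega\},\qquad\text{where }\ \phi_\sigma(p)=\operatorname{dist}(p,\sigma)^2-\rho_\sigma^2 .$$

The handles are closed and cover $\mathbb R^n$. The *core* of a simplex $\sigma$ is

$$\sigma^\circ=\{y\in\sigma:\operatorname{dist}(y,\tau)^2\ge\rho_\tau^2-\rho_\sigma^2\text{ for all faces }\tau\subsetneq\sigma\}.$$

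We begin with the shape of the handles.

**Lemma 5.1.** Let $\sigma\in K'$ have dimension $j$.

1. If $y\in\sigma^\circ$ and the vertices $v_0,\dots,v_j$ of $\sigma$ are listed in decreasing order of $a_{v_i}(y)$, then $a_{v_i}(y)\ge M\rho_i$.
2. We have $U_\sigma=\sigma^\circ+N_\sigma$ for a round body $N_\sigma\subset V_\sigma^\perp$ of radius $\rho_j$. Also $U_\sigma\cap X'=\sigma^\circ+Y_\sigma$, where $Y_\sigma$ is the intersection of $N_\sigma$ with a closed cone with apex $0$.
3. The handle $U_\sigma$ meets $U_\omega$ only if one of $\sigma,\omega$ contains the other. Its intersection with $\bigcup_{\omega\supsetneq\sigma}U_\omega$ is $\sigma^\circ+\partial N_\sigma$. For $\omega\supsetneq\sigma$, whether a point $p\in U_\omega$ lies in $U_\sigma$ depends only on $\pi_\omega(p)$.

Next, the exact symmetries of $X'$ along a core give slides of $X$.

**Lemma 5.2.** Let $\sigma\in K'$ have dimension $j$, and let $y\in\sigma^\circ$. Then $X$ has a slide at $y$ with direction $V_\sigma$, radius $\rho_{j-1}/4$ and error $3\varepsilon$, centred up to $10\rho_j$. Its defect is at most $12\gamma^2$.

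The last ingredient is a fibrewise form of the Alexander trick.

**Lemma 5.3.** Suppose that $\pi_\sigma$ makes $(U_\sigma,U_\sigma\cap X)$ a locally trivial bundle of pairs over $\sigma^\circ$, with conical fibres. Let $\Phi_t$ be an isotopy of $\sigma^\circ+\partial N_\sigma$ which starts at the identity, preserves $\pi_\sigma$, and at time $1$ carries the part in $X'$ onto the part in $X$. Then $\Phi_t$ extends to an isotopy of $U_\sigma$ with the same three properties.

We can now prove the main theorem, which we state for general $\mu$.

**Theorem 5.4.** For every $d\ge1$ there is $C_d\ge 1$ with the following property. Let $K,K'$ be $(\mu,L)$-complexes of dimension at most $d$ in $\mathbb R^n$, $n>d$, and suppose that

$$\Delta:=C_d\,(L/\mu)^d\,d_H(|K|,|K'|)\le\mu .$$

Then there is an ambient isotopy of $\mathbb R^n$ which carries $|K'|$ onto $|K|$ and keeps every point within $\Delta$ of its initial position.

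*Proof.* We may assume that $\mu=1$ and $\varepsilon=d_H(|K|,|K'|)>0$. Take $C_d=\gamma^{-d-2}$. Then $\rho_0=\gamma\Delta\le\gamma$, as assumed above.

We first check the hypothesis of Lemma 5.3. Let $\dim\sigma=j$ and $y\in\sigma^\circ$. The radius $r$ and error $e$ of the slide in Lemma 5.2 satisfy

$$\frac{L^{d-j}e}{3\gamma}\le\rho_j\le4\gamma r .$$

By Proposition 4.6, the fibre $y+N_\sigma$ is conical. The restriction of $\pi_\sigma$ to $y+V_\sigma+N_\sigma$ has a product chart at each point of this fibre, by Lemma 4.5(1) at interior points and Lemma 4.5(2) at boundary points. By compactness, it has product charts at all points over a small ball about $y$. Lemma 3.6 gives local triviality.

We now construct the isotopy on the handles in decreasing order of dimension. On each $U_\omega$, it will be an isotopy of $U_\omega$ which preserves $\pi_\omega$ and ends by carrying $U_\omega\cap X'$ onto $U_\omega\cap X$.

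Every point of $U_{\mathbb R^n}$ is at distance at least $\rho_d>\varepsilon$ from $X'$. So this handle misses both complexes, and we take the identity on it.

Suppose the isotopy is defined on the handles of all cells of dimension greater than $j$, and let $\dim\sigma=j$. By Lemma 5.1(3), these handles meet $U_\sigma$ exactly in $\sigma^\circ+\partial N_\sigma$, and the isotopy preserves this set. It preserves $\pi_\sigma$ there, because $\pi_\sigma=\pi_\sigma\pi_\omega$ for $\omega\supset\sigma$. Lemma 5.3 extends it over $U_\sigma$. Distinct $j$-simplices have disjoint handles, so the extensions are compatible.

The result is an isotopy of $\mathbb R^n$ carrying $X'$ onto $X$. A point that moves stays in a single fibre $y+N_\sigma$, whose diameter is at most $2\rho_0\le\Delta$. ∎

**Corollary 5.5.** Let $P$ be an $\varepsilon$-sample of a $(\mu,L)$-complex $K$, where

$$\varepsilon\le\frac{\mu^{d+1}}{6\cdot4^d\,C_d\,L^d}.$$

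Then there is a $(\mu/2,2L)$-complex $K'$ with vertices in $P$ and $d_H(P,|K'|)\le2\varepsilon$. For every such $K'$, the set $|K'|$ is ambient isotopic to $|K|$.

*Proof.* Move each vertex of $K$ to a sample within $\varepsilon$ of it, and extend linearly. Disjoint simplices remain at least $\mu-2\varepsilon\ge\mu/2$ apart, so the map is injective by the computation in the proof of Lemma 3.1. Its image is a suitable $K'$. For any suitable $K'$, both $K$ and $K'$ are $(\mu/2,2L)$-complexes, at Hausdorff distance at most $3\varepsilon$. Theorem 5.4 applies. ∎

A search through the finitely many complexes with vertices in $P$ therefore recovers $|K|$ up to ambient isotopy.

## 6 Optimality

For graphs, the example consists of two narrow wedges pointing at each other, whose tips either coincide or are joined by a short edge. If the angle and the edge both have size $t$, the two graphs are at Hausdorff distance of order $t^2$. We pass to the next dimension by making each example the branching locus of two sheets that separate at slope $t$. Each such step gains another factor $t$.

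Fix $0<t\le1/4$ and $s\in\{0\}\cup[1/2,1]$, and let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^{d+1}$. The vertices of $K_d^s$ are arranged in *levels* and carry signs $\alpha,\beta=\pm1$:

- level $-1$ consists of the points $w^\beta=\beta st\,\mathbf e_0$, which are a single vertex at the origin if $s=0$;
- level $k$, for $0\le k<d$, consists of the four points $w_k^{\alpha\beta}=\alpha\mathbf e_k+\beta t\,\mathbf e_{k+1}$.

A set of vertices is a simplex if it obeys three rules:

1. its vertices on any one level $k\ge0$ have the same $\alpha$;
2. for any two of its vertices on levels $k-1$ and $k$, the $\beta$ of the first is the $\alpha$ of the second, with no condition if the first is the origin;
3. it has at most one vertex on level $d-1$.

A level with two vertices must be followed by an empty level, and a vertex can be added to any other empty level. So every maximal simplex has $d+1$ vertices. For $d=0$, the complex consists of the vertices of level $-1$.

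**Lemma 6.1.** The complex $K_d^s$ is linearly embedded. Its edges have length less than $3$, and its disjoint simplices are at least $t/(4(d+1)^{3/2})$ apart. Moreover,

$$d_H(|K_d^s|,|K_d^{s'}|)\le2|s-s'|\,t^{d+1}.$$

*Proof.* The bound on edges is clear. Put $t_{-1}=st$, and $t_k=t$ for $k\ge0$. For a point of the abstract complex, let $m_k$ be the weight of level $k$. Summing over level $k$, put $p_k=\sum\alpha a_v$ for $k\ge 0$, and $q_k=t_k\sum\beta a_v$ for $k\ge-1$. The image $x$ of the point has $x_k=p_k+q_{k-1}$ for $k<d$, and $x_d=q_{d-1}=\pm tm_{d-1}$.

We have $|q_{k-1}|\le t_{k-1}m_{k-1}$. If $p_k\ne0$, rule 2 forces equality, and $q_{k-1}$ has the sign of $p_k$ or vanishes. Therefore

$$p_k=\operatorname{sgn}(x_k)\,m_k,\qquad m_k=(|x_k|-t_{k-1}m_{k-1})_+\qquad(0\le k<d). \tag{4}$$

The barycentric coordinates are

$$a_{w^\beta}=\tfrac12\Big(m_{-1}+\frac{\beta q_{-1}}{st}\Big),\qquad a_{w_k^{\alpha\beta}}=\min\Big\{(\alpha p_k)_+,\ \tfrac12\Big(m_k+\frac{\beta q_k}{t}\Big)\Big\}, \tag{5}$$

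except that the origin has coordinate $m_{-1}$ when $s=0$.

Compare two points, with images $x$ and $x'$, and put $S=\sum_k|p_k-p'_k|$. Then $|m_{-1}-m'_{-1}|\le S$, and (4) gives $S\le\|x-x'\|_1+2tS$. So $S\le2\|x-x'\|_1$ and $|q_k-q'_k|\le3\|x-x'\|_1$. By (5), each barycentric coordinate differs by at most $4\|x-x'\|_1/t$. This proves injectivity. For points of disjoint simplices some coordinate differs by at least $1/(d+1)$, which gives the separation.

For the last claim, fix $x\in|K_d^s|$. Given $m\in[0,1]$, define $m_0,\dots,m_{d-1}$ by (4), starting from $m_{-1}=m$, and put $T_s(m)=m+\sum_{k\ge0}m_k$. The sum is $1/3$-Lipschitz in $m$, so $T_s$ is strictly increasing. It takes the value $1$, and $T_s(0)$ does not depend on $s$. Hence $T_{s'}(0)\le1\le T_{s'}(1)$, and $T_{s'}(m'_{-1})=1$ for some $m'_{-1}$.

Formulas (4) and (5) now define a point $x'\in|K_d^{s'}|$ with $x'_k=x_k$ for $k<d$ and $x_dx'_d\ge0$. We have $|m_k-m'_k|\le t^k|m_0-m'_0|$ for $k\ge0$. Since the weights sum to $1$,

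$$|m_0-m'_0|\le t|s-s'|+t|m_{-1}-m'_{-1}|\le t|s-s'|+2t|m_0-m'_0|.$$

Thus $\|x-x'\|=t|m_{d-1}-m'_{d-1}|\le2|s-s'|t^{d+1}$. ∎

**Lemma 6.2.** Every homeomorphism $|K_d^s|\to|K_d^{s'}|$ maps $\{\pm st\,\mathbf e_0\}$ onto $\{\pm s't\,\mathbf e_0\}$.

*Proof.* The *branching locus* of a $d$-dimensional complex is the union of the $(d-1)$-simplices that lie in at least three $d$-simplices. It is a topological invariant. Indeed, consider the set where the $d$-th local homology has rank at least $2$. The branching locus consists of the points all of whose neighbourhoods meet this set in dimension $d-1$. By induction, it suffices to show that the branching locus of $K_d^s$ is $K_{d-1}^s$.

Take a $(d-1)$-simplex of $K_{d-1}^s$. If it has a vertex on level $d-2$ with sign $\beta$, we can add $w_{d-1}^{\beta,+}$, or $w_{d-1}^{\beta,-}$, or the vertex of level $d-2$ that differs from it only in $\beta$. Otherwise we can add any of the four vertices of level $d-1$. So it lies in at least three $d$-simplices.

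Any other $(d-1)$-simplex of $K_d^s$ has a vertex on level $d-1$, or two vertices on level $d-2$. In either case, all the simplices containing it lie in one of the two sheets $\{x_d=\pm tm_{d-1}\}$. Each sheet projects injectively to $\mathbb R^d$, because $T_s$ is strictly increasing. So the simplex lies in at most two $d$-simplices. ∎

**Theorem 6.3.** For every $d\ge1$ there is $C'_d$ such that the following hold whenever $n>d$ and $L\ge C'_d\mu$.

1. There are two $(\mu,L)$-complexes of dimension $d$ in $\mathbb R^n$ which are not homeomorphic, and which are at Hausdorff distance less than $\varepsilon=C'_d\,\mu^{d+1}/L^d$. In particular, they have a common $\varepsilon$-sample.
2. For all small enough $\varepsilon>0$ there are two isomorphic $(\mu,L)$-complexes at Hausdorff distance at most $\varepsilon$, such that every homeomorphism between them moves some point by at least $(L/\mu)^d\varepsilon/C'_d$.

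*Proof.* Put $t=12(d+1)^{3/2}\mu/L$ and scale the complexes $K_d^s$ by $L/3$. By Lemma 6.1 they become $(\mu,L)$-complexes, at mutual distance at most $\frac23L|s-s'|t^{d+1}$.

For part 1, take $s=0$ and $s'=1$. By Lemma 6.2, a homeomorphism would map one point onto two. A sufficiently dense finite subset of either complex is a common sample.

For part 2, take $s=1$, and choose $s'$ with $\frac23L|s-s'|t^{d+1}=\varepsilon$. By Lemma 6.2, every homeomorphism moves a vertex of level $-1$ by at least $L|s-s'|t/3=\varepsilon/(2t^d)$. ∎

**Remark 2.** For $d=2$, the complexes in part 1 lie in $\mathbb R^3$ and have nine and ten vertices. After an arbitrarily small generic perturbation, they satisfy the non-flatness conditions of [5, Definition 2.3]. Those qualitative conditions therefore do not improve the threshold $\mu^3/L^2$.

## 7 Future directions

Three questions remain open. The search in Corollary 5.5 is exhaustive, and we do not know whether the same threshold can be reached in polynomial time. Our isotopies are topological, and it is natural to ask whether they can be made piecewise linear under the same hypothesis. Finally, we have not determined how the best constant $C_d$ grows with $d$.

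## Appendix A. Proofs of Geometric Lemmas

*Proof of Lemma 3.1.* Put $t=\frac12\|a(p)-a(q)\|_1$, and suppose $t>0$. The positive and negative parts of $a(p)-a(q)$, divided by $t$, are the coordinates of points $p',q'$ in disjoint simplices. Since $p-q=t(p'-q')$, we have $\|p-q\|\ge t$. The weight of a set of vertices differs by at most $t$ between $p$ and $q$. ∎

*Proof of Lemma 3.2.* Let $\|q\|<\delta/2$, and let $p\in X$ be nearest to $y+q$. Then $\|p-y\|<\delta$. The entries of the vector $a(y')+\lambda(a(p)-a(y))$ sum to $1$. At a vertex of the first kind, the entry is $\lambda a_v(p)$. At a vertex of the second kind, both the entry and $a_v(p)$ are positive, by Lemma 3.1.

So $y'+\lambda(p-y)$ lies in the carrier of $p$, and $D(y'+\lambda q)\le\lambda D(y+q)$. The hypothesis is unchanged when $(y,y',\lambda,\delta)$ is replaced by $(y',y,1/\lambda,\lambda\delta)$, which gives the reverse inequality. The case $\|q\|=\delta/2$ follows by continuity. ∎

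*Proof of Lemma 3.3.* For $u\in V$ put $u_p=u+\ell(u)(p-x)$. Then $\|u_p-u\|\le\|u\|\,\|p-x\|/(2r)\le\|u\|/8$. Let $V_p=\{u_p:u\in V\}$ and $\ell_p(u_p)=\ell(u)$. Then $\|\ell_p\|\le1/r$ and

$$p+u_p+(1+\ell(u))q=x+u+(1+\ell(u))(p-x+q).$$

So (1) at $x$ gives (1) at $p$ with radius $r/2$. If $p\in x+V$, then $V_p=V$, and (1) with $q=0$ gives $D(p)\le3e$. This proves part 1.

For part 2, put $\lambda_1=1+\ell(p-x)\in[7/8,9/8]$. Then $|D(p+\lambda_1q)/\lambda_1-D(x+q)|\le8e/7$ for $\|q\|\le r$. Let $\ell'$ be the form of the slide at $p$, and use the form $\lambda_1\ell'$ at $x$.

Take $w\in W$ and $q$ with $\|w\|,\|q\|\le r'/2$, and put $\lambda=1+\lambda_1\ell'(w)$. Consecutive terms of

$$D(x+w+\lambda q),\quad \frac{D(p+\lambda_1w+\lambda\lambda_1q)}{\lambda_1},\quad \frac{\lambda D(p+\lambda_1q)}{\lambda_1},\quad \lambda D(x+q)$$

differ by at most $8e/7$, $8e'/7$ and $12e/7$. The total is at most $4e'$. ∎

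*Proof of Lemma 3.4.* Extend $\ell$ by $\ell(b)=\nu$. For $w=u+sb$ with $u\in V$, we have $|s|\le\|w\|/\beta$. Since $\beta\le\|b\|\le r/4$, we also have $\|u\|\le r\|w\|/(2\beta)$. Hence the extended form has norm at most $2/\beta$.

Let $\|w\|,\|q\|\le\beta/4$. Put $\lambda=1+\ell(u)$, $t=s/\lambda$ and $q'=tb+(1+t\nu)q$. Then $|t|\le1/2$, $\|q'\|\le r$, and

$$u+\lambda q'=w+(1+\ell(w))q,\qquad \lambda(1+t\nu)=1+\ell(w).$$

Apply (1) to $(u,q')$ and the hypothesis to $(t,q)$. The total error is at most $e+\lambda e\le3e$. ∎

*Proof of Lemma 3.5.* Let $p$ be the base point and $o$ the barycentre of $\sigma$. Put

$$\beta=\frac r{32(d+1)L},\qquad y=p+\frac r{8L}(o-p).$$

The coordinates of $y$ at the vertices of $\sigma$ are at least $4\beta$. Take $w=u+sb$ with $u\in V$ and $\|w\|\le\kappa\beta=r'$. Then $|s|\le\beta$ and $\|u\|\le2\beta L\le r$.

Put $\lambda=1+\ell(u)$ and $y_1=p+(y-p+sb)/\lambda$. The coordinates of $y_1$ with respect to $\sigma$ are at least $3\beta/\lambda$, so $y_1\in\sigma$. By Lemma 3.2, $\lambda D(y_1+q/\lambda)=D(y+q)$ for $\|q\|\le\beta$. Also

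$$y+w+q=p+u+\lambda(y_1-p+q/\lambda),\qquad\|y_1-p+q/\lambda\|\le r.$$

So (1) gives $|D(y+w+q)-D(y+q)|\le e$. This is a slide at $y$ whose linear form is zero.

For the last claim, repeat the construction with $\sigma$ replaced by a maximal simplex containing it. By Lemma 3.1, a point of $X$ nearest to $y+w$ then lies in $\sigma$. If $j\ge d$, we can choose $w\in V+\mathbb Rb$ orthogonal to $\sigma$ with $\|w\|=r'$. This gives $r'=D(y+w)\le e$. ∎

*Proof of Lemma 3.6.* Let $S$ be the wedge of two $(n+2)$-spheres at a point $o$, and put

$$Y=(E\times\{o\})\cup((E\cap X)\times S).$$

The induced map $Y\to Z$ is proper and is locally a product projection. Its fibres have the form $(F\times\{o\})\cup(F_0\times S)$, where $F$ is a fibre of $f$ and $F_0=F\cap X$. They are compact polyhedra, because compact semialgebraic pairs can be triangulated. By Theorem 2.5, $Y\to Z$ is a bundle, and it is trivial since $Z$ is convex.

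Within a fibre, $F_0\times S$ is the set of points of local dimension at least $n+2$. The subset $F\times\{o\}$ is the closure of the set of points with non-zero local homology in some degree below $n+2$. Indeed, there is no such homology off $F\times\{o\}$. At an interior point of a maximal $k$-simplex of $F$, there is some in degree $k$ or $k+1$.

Every homeomorphism between fibres therefore preserves both subsets. So the trivialisation of $Y$ restricts to one of $(E,E\cap X)$. ∎

## Appendix B. Proofs of Correctness Lemmas

In this appendix, barycentric coordinates refer to $K'$, and Lemmas 3.1 and 3.2 are applied to $K'$. The coordinates of a simplex extend to $1$-Lipschitz affine functions on its affine hull.

*Proof of Lemma 5.1.* **Part 1.** For $i\ge1$, the distance from $y$ to the face spanned by $v_0,\dots,v_{i-1}$ is at most $(d+1)L\,a_{v_i}(y)$. It is at least $\rho_{i-1}/2=L\rho_i/(2\gamma)$, which gives the claim. For $i=0$, we have $a_{v_0}(y)\ge1/(d+1)\ge M\rho_0$.

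**Simplices that are not nested.** Suppose that neither of $\sigma,\omega$ contains the other, and that $\phi_\sigma(p),\phi_\omega(p)\le0$. Put $\rho=\max\{\rho_\sigma,\rho_\omega\}$. By Lemma 3.1, the point of $\sigma$ nearest to $p$ has weight at most $2\rho<1$ outside $\omega$. So $\tau=\sigma\cap\omega$ is non-empty, and $\operatorname{dist}(p,\tau)\le3L\rho\le3\gamma\rho_\tau$. Hence

$$\phi_\tau(p)<-\gamma^2\rho_\tau^2\le\phi_\sigma(p). \tag{6}$$

In particular, $U_\sigma\cap U_\omega=\emptyset$.

**Nested cells.** Let $y\in\sigma$ and $z\in V_\sigma^\perp$. By Pythagoras' theorem, $\phi_\sigma(y+z)\le\phi_\tau(y+z)$ holds for all faces $\tau$ of $\sigma$ if and only if $y\in\sigma^\circ$.

For a cell $\omega\supseteq\sigma$, let $\Gamma_\omega$ be the convex cone generated by the projection of $\omega-y$ to $V_\sigma^\perp$. It does not depend on $y$. The point $z'$ of $\Gamma_\omega$ nearest to $z$ has norm

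$$\eta_\omega(z)=\max\{\langle z,w\rangle:w\in\Gamma_\omega,\ \|w\|\le1\}.$$

If $y\in\sigma^\circ$ and $\|z\|\le\rho_j$, part 1 shows that $y+z'\in\omega$. Thus $\operatorname{dist}(y+z,\omega)^2=\|z\|^2-\eta_\omega(z)^2$.

It follows that, for $y\in\sigma^\circ$, the inequalities $\phi_\sigma(y+z)\le\phi_\omega(y+z)$ hold for all $\omega\supsetneq\sigma$ exactly when $z$ lies in

$$N_\sigma=\{h\le\rho_j\},\qquad h(z)=\max_{\omega\supsetneq\sigma}\frac{\eta_\omega(z)}{\sqrt{1-\rho_\omega^2/\rho_j^2}}.$$

One of them is an equality exactly when $z\in\partial N_\sigma$. The cell $\mathbb R^n$ contributes the term $\|z\|$, and $\rho_\omega\le\gamma\rho_j$ in every term. So $N_\sigma$ is a round body.

**Part 2.** Let $p\in U_\sigma$. The point of $\sigma$ nearest to $p$ lies in no proper face $\tau$, since otherwise $\phi_\tau(p)<\phi_\sigma(p)$. So it equals $\pi_\sigma(p)$, and $p\in\sigma^\circ+N_\sigma$.

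Conversely, let $p\in\sigma^\circ+N_\sigma$. Then $\phi_\sigma(p)\le0$, and $\phi_\sigma(p)\le\phi_\omega(p)$ for every cell $\omega$ nested with $\sigma$. If another cell had a smaller value, (6) would give a contradiction. So $p\in U_\sigma$.

By part 1 and Lemma 3.1, only simplices containing $\sigma$ meet $U_\sigma$. Hence we can take $Y_\sigma=N_\sigma\cap\bigcup\Gamma_\omega$, the union being over those simplices.

**Part 3.** The first two claims were shown above. For the last, a point $p\in U_\omega$ lies in $U_\sigma$ exactly when $\phi_\sigma(p)=\phi_\omega(p)$. By Pythagoras' theorem, this says that $\operatorname{dist}(\pi_\omega p,\sigma)^2=\rho_\sigma^2-\rho_\omega^2$. ∎

*Proof of Lemma 5.2.* Put $D'=\operatorname{dist}(\cdot,X')$, so that $|D-D'|\le\varepsilon$, and put $r=\rho_{j-1}/4\le L$. For $j=0$, condition (1) is trivial. For $j\ge1$, order the vertices as in Lemma 5.1 and define $\ell$ on $V_\sigma$ by

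$$1+\ell(u)=a_{v_j}(y+u)/a_{v_j}(y).$$

For $\|u\|<2r$ and $i<j$, we have $a_{v_i}(y+u)\ge M\rho_{j-1}-2r\ge3r$. The face opposite $v_j$ is at distance at least $2r$ from $y$, so $a_{v_j}(y+u)$ cannot vanish for such $u$. Hence $\|\ell\|\le1/(2r)$.

For $\|u\|\le r$, apply Lemma 3.2 with $y'=y+u$, $\lambda=1+\ell(u)$ and $\delta=2r$. It gives (1) for $D'$ with no error, and hence for $D$ with error $3\varepsilon$.

Lemma 3.2 with $y'=y$ and $\delta=M\rho_j$ gives $D'(y+\lambda q)=\lambda D'(y+q)$ for $0<\lambda\le1$ and $\|q\|\le10\rho_j$. So the slide is centred up to $10\rho_j$. Its defect is $12L^{d+1-j}\varepsilon/\rho_{j-1}=12\gamma^{d+2-j}\le12\gamma^2$. ∎

*Proof of Lemma 5.3.* Write $N=N_\sigma$ and $Y=Y_\sigma$. We regard maps preserving $\pi_\sigma$ as continuous families, indexed by $y\in\sigma^\circ$, of maps of $N$ or $\partial N$.

For a homeomorphism $G$ of $\partial N$, let $\widehat G$ be its radial extension to $N$. For a homeomorphism $G$ of $N$ fixing $\partial N$, let $A_tG$ be $z\mapsto tG(z/t)$ on $tN$ and the identity elsewhere. This is an isotopy from the identity to $G$. It depends continuously on $G$, and it preserves $Y$ if $G$ does.

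We first extend $\Phi_1$ so that it carries $Y$ onto $N\cap(X-y)$ for each $y$. Near any point of $\sigma^\circ$, the hypothesis gives homeomorphisms $\Psi_y$ of $N$ carrying a fixed cone with apex $0$ onto $N\cap(X-y)$. There, $\Psi_y\circ\widehat{\Psi_y^{-1}\Phi_{1,y}}$ is a suitable extension.

Suppose $E^1,E^2$ are suitable extensions over open sets $Q_1,Q_2$. Let $(1-\chi,\chi)$ be a partition of unity on $Q_1\cup Q_2$ subordinate to these sets. The family

$$E^1_y\circ A_{\chi(y)}\big((E^1_y)^{-1}E^2_y\big)$$

over $Q_1\cap Q_2$ fits with $E^1$ and $E^2$ to give a suitable extension over $Q_1\cup Q_2$. By compactness, we obtain a suitable extension $E$ over all of $\sigma^\circ$.

Finally, $\widehat{\Phi_t}\circ A_t\big(\widehat{\Phi_1}^{-1}E\big)$ is an isotopy from the identity to $E$ which extends $\Phi_t$. ∎
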